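# How Many Perturbations Does a Large Margin Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Data augmentation (DA) can force every linear separator of a training set to have large margin. Rajput et al. (2019) showed that $O(nd^2)$ random perturbations of $n$ points in $\mathbb R^d$ enforce a constant fraction of the maximum margin, and asked whether this is tight. We determine the optimal exponent over all DA rules that perturb each example without seeing the others. Enforcing a fraction $c$ takes $d^{1/(1-c^2)+o(1)}$ perturbations per example, so $nd^2$ is the price of $c=1/\sqrt2$. If one may choose among $m$ rules after inspecting the data, the exponent becomes exactly $1/(1-c^{2m})$. For nonlinear "respectful" classifiers, such tuning does not change the exponent. The lower bounds allow correlated, input-dependent perturbations of length up to $\exp(d^{o(1)})$ times the margin.

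## 1 Introduction

Most DA pipelines work one example at a time. They read a point and its label, draw random bits, and output perturbed copies. The rest of the data set enters only through a few tuned settings, such as the noise level.

Rajput, Feng, Charles, Loh and Papailiopoulos (2019) proposed to judge DA by the margin of the worst empirical risk minimizer of the augmented data. Let $\gamma^*$ be the maximum margin. By their Theorem 7, $N\ge Cd$ spherical perturbations of each example, with a suitable radius, enforce margin

$$\frac{1}{2\sqrt{2\beta}}\sqrt{\frac{\log(N/d)}{\log N}}\;\gamma^* \tag{1.1}$$

with probability at least $1-ne^{-d}-nN^{1-\beta}$, for any $\beta>1$. Their lower bounds for general DA are linear in $n$ or in $d$. They left open whether their Theorem 7, and the count $O(nd^2)$ derived from it, are tight.

### 1.1 Contributions

We call a rule *local* if it perturbs each example without seeing the others, and ask:

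*How much can any local rule improve on spherical noise?*

**A sharp lower bound.** With $N=d^a$ for fixed $a>1$, the best fraction of $\gamma^*$ that a local rule can enforce is $\sqrt{\log(N/d)/\log N}+o(1)$. Only the leading constant of (1.1) can be improved, and its optimal value is $1$.

**The exact value of tuning.** If an oracle that sees the data picks the best of $m$ local rules, the optimal fraction is $(\log(N/d)/\log N)^{1/(2m)}+o(1)$. It is attained by trying $m$ radii with one shared set of spherical perturbations.

**Nonlinear classifiers.** Against the respectful classifiers of Rajput et al., the optimal fraction stays at its untuned value even with $\sqrt d$ rules. Linear and respectful classifiers therefore cost the same without tuning, and differ polynomially with it.

### 1.2 Related Work

Rajput et al. also bound the margin from above for spherical noise of a given radius (their Theorems 4 and 14). Those bounds leave open what other radii or other distributions can do. Charles et al. (2019) prove an exponential lower bound for one adaptive procedure, adversarial training with a worst-case solver. Our bounds apply to a whole class of procedures.

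Our main tool bounds the Gaussian measure of a shrunken polyhedron from below. The inequality of Šidák (1967) does this when all facets are far from the origin, which we cannot assume. Lopes and Yao (2022) bound lower tails of Gaussian maxima in the opposite direction. Mourtada (2026) characterizes small ball probabilities of symmetric convex sets through covering numbers and local widths. We need a bound in terms of the number of facets, with an exact exponent and without symmetry.

The proofs borrow several ideas. Splitting a Gaussian vector to study its near-maxima appears in Ding, Eldan and Zhai (2015). Comparing sums and differences of Gaussians appears in Schechtman, Schlumprecht and Zinn (1998). Our greedy selection follows the Dvoretzky–Rogers lemma, and Lemma 4 is a form of the smoothing property of the X-ray transform. Measuring a cone by its Gaussian width goes back to Gordon (1988).

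## 2 Margin via Local Augmentation

Norms are Euclidean, logarithms are natural, and $\nu$ is the standard Gaussian measure. Let $S=((x_i,y_i))_{i\le n}$ be a linearly separable data set in $\mathbb R^d\times\{\pm1\}$ containing both labels. We scale so that $\gamma^*=1$. In effect, every rule is told the maximum margin exactly.

Given artificial points $S'$, put $S^{\rm aug}=S\cup S'$. A *linear separator* is a function $f(x)=\langle v,x\rangle+b$ with $v\neq0$ and $yf(x)\ge0$ on $S^{\rm aug}$. Its margin is $\min_i y_if(x_i)/\|v\|$. As in Rajput et al., $\alpha(S,S')$ is the least margin of a linear separator, or $-\infty$ if there is none.

**Definition 1.** A *local rule* with *budget* $N$ and *range* $r$ consists of a random seed $\omega$ and measurable maps $Z_1,\dots,Z_n$. Each $Z_i(x,y,\omega)$ is a list of $N$ vectors of length at most $r$. The rule outputs
$$S'=\{(x_i+z,\,y_i): i\le n,\ z\in Z_i(x_i,y_i,\omega)\}.$$

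The seed is shared by all examples, so their perturbations may be correlated in any way. The perturbations may also depend on the input arbitrarily. Methods that combine examples, such as mixup and adversarial training, are not local.

**Definition 2.** A *menu* of $m$ local rules *enforces* $c$ if, for every $S$ of size $n$ with $\gamma^*=1$, some rule in the menu satisfies $\mathbb P(\alpha(S,S')\ge c)\ge 2/3$.

The setting of (1.1) is $m=1$. A grid search over $m$ hyperparameter values is a menu of size $m$.

**Question.** What is the least budget with which a menu of $m$ rules can enforce $c$?

## 3 Linear Classifiers

### 3.1 How Large Must the Budget Be?

**Theorem 1.** *Fix $c\in(0,1)$. Let $d\ge d_0(c)$, $n\ge2d$, $r\ge1$, $N\ge d$ and $m\ge1$. If a menu of $m$ local rules with budget $N$ and range $r$ enforces $c$, then*
$$N^{1-c^{2m}}\ \ge\ \frac{d}{(\log dr)^{11/(1-c^2)}}. \tag{3.1}$$

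The condition $N\ge d$ loses nothing, since a rule can repeat its points. The size $m$ may grow with $d$. For example, at polynomial range, a budget of $d\,\mathrm{polylog}(d)$ requires $m=\Omega_c(\log\log d)$ rules.

The proof uses $m+1$ data sets that share three examples. In the $\ell$-th set, the remaining examples confine the separator's normal to a random subspace $E_\ell$, where $E_0\subset\dots\subset E_m$. If a rule preserves separability on one set, its perturbations have small extent in some direction of $E_\ell$. We show that they then have $c$ times that extent in some direction of $E_{\ell+1}$. This produces a small-margin separator on every later set, so each rule serves at most one set.

The directions of small extent form a polyhedron, and the exponent comes from the following inequality.

**Lemma 1.** *Let $P$ be an intersection of $N$ closed half-spaces, in any dimension, with $\nu(P)\ge e^{-k}$ and $1\le k\le N$. For all $c\in(0,1)$,*
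$$\nu(cP)\ge\exp\!\big(-Cc^{-2}\,k^{c^2}N^{1-c^2}\log^{5/2}(eN)\big),$$
*where $C$ is an absolute constant.*

For even $N\ge2k$, the cube $[-b,b]^{N/2}$ with $b=\sqrt{2\log(N/k)}$ shows that the powers of $k$ and $N$ are optimal. Iterating $k\mapsto k^{c^2}N^{1-c^2}$ from $k=1$ gives $\dim E_\ell\approx N^{1-c^{2\ell}}$. The construction fits in $\mathbb R^d$ when (3.1) fails.

An input-dependent rule raises a further difficulty. No single shared example reveals the separating direction, but together they do, so their perturbations could be coordinated with it. We prevent this by placing the three examples far apart along a random line.

### 3.2 Shared Random Perturbations

Draw $\theta_1,\dots,\theta_N$ independently and uniformly from the unit sphere. The *shared rule of radius $r$* adds the same $2N$ vectors $\pm r\theta_j$ to every example.

**Theorem 2.** *Fix $c\in(0,1)$, $m\ge1$ and $a>1/(1-c^{2m})$, and let $N=\lceil d^a\rceil$. For large $d$ there are radii $r_0,\dots,r_{m-1}\le\sqrt d$, independent of the data, with the following property. For every $S$ with $\gamma^*=1$, one of the $m$ shared rules gives $\alpha(S,S')\ge c$ with probability $1-o(1)$, uniformly in $S$ and $n$.*

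The right radius is determined by the Gaussian width of the cone of directions that separate $S$. Each radius covers one interval of widths. Combining the two theorems answers our question.

**Corollary 1.** *Fix $c$ and $m$. If $n\ge2d$ and $\sqrt d\le r\le\exp(d^{o(1)})$, the least budget that enforces $c$ is*
$$d^{\,1/(1-c^{2m})+o(1)}.$$

Thus $nd^{2+o(1)}$ points buy the fraction $2^{-1/2}$ with one rule and $2^{-1/4}$ with two.

## 4 Nonlinear Classifiers

Following Rajput et al., $f:\mathbb R^d\to\{\pm1\}$ is *respectful* of $S^{\rm aug}$ if it equals $y$ on the convex hull of the points labeled $y$, for both labels. Its margin is $\min_i\operatorname{dist}(x_i,f^{-1}(-y_i))$. Let $\alpha_\infty(S,S')$ be the infimum of these margins, or $-\infty$ if no such $f$ exists.

**Theorem 3.** *Replace $\alpha$ by $\alpha_\infty$ in Definition 2, and fix $c\in(0,1)$. If $n\ge2d$ and $\sqrt d\le r\le\exp(d^{o(1)})$, then for every $1\le m\le\sqrt d$ the least budget that enforces $c$ is $d^{1/(1-c^2)+o(1)}$.*

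A data set that restricts the noise radius also restricts a linear adversary, which is why tuning helps in Theorem 2. A respectful adversary can still approach an extreme example from any exposed direction. One data set therefore defeats the whole menu.

## 5 Conclusion and Open Problems

We have found the exponent of the best trade-off between margin, budget and tuning for local DA. No design of the perturbations beats the exponent of shared spherical noise.

Three questions remain. First, for rules whose perturbations ignore $x$, Lemma 4 is unnecessary and our data sets have diameter polynomial in $d$ and $r$. For general rules they are far wider, and we do not know whether that is needed. Second, the dependence on $r$ in (3.1) may be removable. Third, our optimal rules share randomness, and the optimal exponent over all rules without shared randomness is open.

## A Mathematical Background

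Below, $g,g',\xi$ are independent standard Gaussians of the appropriate dimensions. We use the following known facts.

**(F1) Tails.** For scalar $\xi$ and $x\ge0$, we have $c_0e^{-x^2/2}/(1+x)\le\mathbb P(|\xi|>x)\le e^{-x^2/2}$, with $c_0>0$ absolute.

**(F2) Correlation** (Royen, 2014). Closed symmetric convex sets satisfy $\nu(Q\cap Q')\ge\nu(Q)\nu(Q')$.

**(F3) Shifts and scaling.** Let $Q\subseteq\mathbb R^D$ be symmetric and convex. Every centered Gaussian vector $X$ satisfies $\mathbb P(X+x\in Q)\le\mathbb P(X\in Q)$ (Anderson, 1955). By change of variables, $\nu(Q+x)\ge e^{-\|x\|^2/2}\nu(Q)$, and $\nu(\eta Q)\ge\eta^D\nu(Q)$ for $0<\eta\le1$.

**(F4) Reverse hypercontractivity** (Borell, 1982). Let $X,Y$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. If $\nu(A),\nu(B)\ge p$, then $\mathbb P(X\in A,Y\in B)\ge p^{2/(1-\rho)}$.

**(F5) Concentration** (Maurey, 1991; Davidson and Szarek, 2001). A 1-Lipschitz function of $g$ exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Also $\nu(A)\,\mathbb P(\operatorname{dist}(g,A)\ge x)\le e^{-x^2/4}$. For $k\le D$, the singular values of a standard Gaussian $D\times k$ matrix lie within $\sqrt k+x$ of $\sqrt D$, except with probability $2e^{-x^2/2}$.

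**(F6) Gordon's inequality** (in the form of Thrampoulidis et al., 2015). For a standard Gaussian matrix $G$, compact sets $X,Y$ and continuous $\psi$,
$$\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,[\langle y,Gx\rangle+\psi(x,y)]<0\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{y\in Y}\,[\|x\|\langle g,y\rangle+\|y\|\langle g',x\rangle+\psi(x,y)]\le0\Big).$$

**(F7) Separation.** For compact convex $K$ with support function $h_K$, we have $\max_{\|u\|=1}[\langle x,u\rangle-h_K(u)]\le\operatorname{dist}(x,K)$, with equality when $x\notin K$.

## B Proofs for Section 3.1

### B.1 Proof of Lemma 1

We begin with symmetric polyhedra.

**Lemma 2.** *Let $Q=\{x:|\langle x,z_j\rangle|\le1\ \forall j\le N\}$ have $\nu(Q)\ge e^{-k}$, with $k\ge1$. For $t,\eta\in(0,1)$ and $\Lambda\ge1$,*
$$-\log\nu((t+\eta)Q)\le Ck\sqrt\Lambda\,e^{(1-t^2)\Lambda}\log\frac{2N}{\eta}+\frac{N}{e^{t^2\Lambda}-1}.$$

*Proof.* Put $u=\sqrt{1-t^2}$, $s=(2\Lambda)^{-1/2}$, $q=\mathbb P(|\xi|>u/s)$ and $M=3k/q$. By (F1), $M\le Ck\sqrt\Lambda e^{(1-t^2)\Lambda}$.

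Both vectors $tg\pm ug'$ are standard. By (F2) applied to $(g,g')$, both lie in $Q$ with probability at least $e^{-2k}$. This event is
$$t|\langle g,z_j\rangle|+u|\langle g',z_j\rangle|\le1\quad\text{for all }j. \tag{B.1}$$
Let $Y$ be the set of $g$ for which (B.1) has conditional probability at least $e^{-3k}$. Then $\nu(Y)\ge e^{-2k}-e^{-3k}\ge e^{-3k}$.

Fix $g\in Y$, and call $z_j$ *high* if $|\langle g,z_j\rangle|>t$. For a high vector, (B.1) forces $|\langle g',z_j\rangle|\le u$. Select high vectors for as long as possible, each at distance more than $s$ from the span of those already selected.

Given the earlier inner products with $g'$, each new one is Gaussian with standard deviation above $s$. By (F3), it lies in $[-u,u]$ with probability at most $1-q$. If $M'$ vectors are selected, then $e^{-3k}\le(1-q)^{M'}$, so $M'\le M$. All high vectors lie within distance $s$ of the selected span.

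There are at most $(2N)^M$ possible spans. So for one fixed subspace $V$ with $\dim V\le M$, the set
$$Q_1=\{x:|\langle x,z_j\rangle|\le t\text{ whenever }\operatorname{dist}(z_j,V)>s\}$$
has measure at least $e^{-3k}(2N)^{-M}$. Writing $\Pi$ for orthogonal projection, define
$$Q_2=\{x:|\langle x,\Pi_{V^\perp}z_j\rangle|\le t\text{ whenever }\operatorname{dist}(z_j,V)\le s\},\qquad Q_3=\{x:\Pi_Vx\in\eta Q\}.$$
By (F1) and (F2), $\nu(Q_2)\ge(1-e^{-t^2\Lambda})^N\ge\exp(-N/(e^{t^2\Lambda}-1))$. By (F3), $\nu(Q_3)\ge\eta^M\,\mathbb P(\Pi_Vg\in Q)\ge\eta^Me^{-k}$.

Since $\langle x,z_j\rangle=\langle\Pi_Vx,z_j\rangle+\langle x,\Pi_{V^\perp}z_j\rangle$, we have $Q_1\cap Q_2\cap Q_3\subseteq(t+\eta)Q$. Multiplying the three bounds by (F2) proves the lemma. ∎

*Proof of Lemma 1.* Put $B=\log(eN)$, $\tau^2=1/(4B)$, $\beta=\sqrt{1-\tau^2}$ and $\delta=\frac12e^{-k/\tau^2}$. The vectors $\beta g\pm\tau g'$ have correlation $1-2\tau^2$. Applying (F4) to $P$ and $-P$ shows that
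$$\phi(x)=\mathbb P(\tau x+\beta g\in P\text{ and }\tau x-\beta g\in P)$$
satisfies $\mathbb E\phi(g')\ge2\delta$. Hence $\nu\{\phi\ge\delta\}\ge\delta$.

Marginals of log-concave functions are log-concave (Prékopa's theorem), so $\{\phi\ge\delta\}$ is convex. It contains a point $x$ with $\|x\|^2\le2\log(1/\delta)$, since otherwise it would lie in a half-space of measure at most $\delta/2$.

Let $p=\tau x$, so that $\|p\|^2\le2k+1$. The set $Q=\{y:p\pm\beta y\in P\}$ has measure at least $\delta\ge e^{-5kB}$. It is an intersection of $N$ symmetric slabs, which must have positive width. Since $cP\supseteq cp+c\beta Q$, (F3) gives
$$\nu(cP)\ge e^{-k-1}\nu(c\beta Q).$$

Apply Lemma 2 with $5kB$ in place of $k$, and with
$$t=c\Big(1-\frac1{2B}\Big),\qquad\eta=\frac c{4B},\qquad\Lambda=\log\frac{eN}k\in[1,B].$$
Then $t+\eta\le c\beta$ and $e^{-t^2\Lambda}\le e\,(k/N)^{c^2}$. Also $1-e^{-t^2\Lambda}\ge c^2/8$ and $\log(2N/\eta)\le CB/c$. Both terms in Lemma 2, as well as $k+1$, are therefore at most $Cc^{-2}k^{c^2}N^{1-c^2}B^{5/2}$. ∎

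### B.2 Random Subspaces

For the rest of Appendix B, let $L=\log(dr)$ and $\epsilon=1/L$, and take $d$ large in terms of $c$.

**Lemma 3.** *Let $d\le N\le d^{1/(1-c^2)}$. Let $1\le k\le k'\le2d/L^3$ be integers with $k'\ge k^{c^2}N^{1-c^2}L^7$. On $\mathbb R^D$, where $D=d-1$, let*
$$h(v)=\max\{0,\langle v,z_1\rangle,\dots,\langle v,z_{3N}\rangle\},\qquad\|z_j\|\le rL.$$
*Let $E$ and $E'$ be spanned by the first $k$ and $k'$ of the independent standard Gaussians $g_1,g_2,\dots$, and let $w=g_1/\|g_1\|$. With probability at least $1-1/d$, the following holds. If some unit $v\in E$ has $h(v)\le1$, then some unit $v'\in E'$ has $h(v')\le c-6\epsilon$ and $\langle v',w\rangle\ge1-\epsilon$.*

*Proof.* We may assume that the premise has probability above $1/d$. We show that the conclusion then has probability at least $1-1/d$.

Let $G=[g_1,\dots,g_{k'}]$, and let $\mathcal G$ be the event that its singular values lie in $[(1-\epsilon)\sqrt D,(1+\epsilon)\sqrt D]$. We have $\sqrt{k'}\le\epsilon\sqrt D/2$ and $L^7\le d$, so (F5) gives $\mathbb P(\mathcal G)\ge1-1/(2d)$.

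*From the subspace to a measure.* Take an $\epsilon/(rL)$-net of the unit sphere of $\mathbb R^k\times\{0\}$, of size at most $(3rL^2)^k$. The function $h$ is $rL$-Lipschitz. So when the premise and $\mathcal G$ both hold, some net point $\theta$ has
$$G\theta\in P:=\{x:h(x)\le(1+\epsilon)^2\sqrt D\}.$$
Each $G\theta$ is standard Gaussian. A union bound gives $\nu(P)\ge(2d)^{-1}(3rL^2)^{-k}\ge e^{-3kL}$.

*Shrinking.* Let $\rho=c-11\epsilon$. Since $kL\le N$ and $N^{c^2-\rho^2}=O_c(1)$, Lemma 1 gives
$$-\log\nu(\rho P)\le O_c\big(k^{c^2}N^{1-c^2}L^{7/2}\big)\le k'/L^3-1.$$
Intersecting with a large ball, we get a compact convex $K\subseteq\rho P$ with $\nu(K)\ge e^{-k'/L^3}$.

*From the measure to a subspace.* Let $y=\sqrt{1-\epsilon^2}\,g_1$ and $G'=[g_2,\dots,g_{k'}]$. If $\{y+G'u:\|u\|\le\epsilon\}$ misses $K$, strict separation gives
$$\min_{\|\theta\|=1}\max_{\|u\|=\epsilon}\,[\langle\theta,G'u\rangle+h_K(\theta)-\langle y,\theta\rangle]<0.$$
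Apply (F6) conditionally on $g_1$, and then (F7). This event has probability at most $2\,\mathbb P(\epsilon\|\xi\|\le\operatorname{dist}(y-\epsilon g,K))$, where $\xi\in\mathbb R^{k'-1}$. The vector $y-\epsilon g$ is standard. Splitting at $\|\xi\|=\sqrt{k'}/2$ and using (F5) bounds the probability by
$$2e^{-k'/10}+2\exp\Big(\frac{k'}{L^3}-\frac{k'}{16L^2}\Big)\le\frac1{2d}.$$

So with probability at least $1-1/d$, the event $\mathcal G$ holds and some $x=y+G'u$ with $\|u\|\le\epsilon$ lies in $\rho P$. Then $\|x\|\ge(1-\epsilon)^2\sqrt D$ and $\|G'u\|\le2\epsilon\|y\|$. The vector $v'=x/\|x\|$ satisfies
$$h(v')\le\rho\,\frac{(1+\epsilon)^2}{(1-\epsilon)^2}\le c-6\epsilon,\qquad\langle v',w\rangle\ge\sqrt{1-4\epsilon^2}\ge1-\epsilon.\qquad∎$$

### B.3 The Hard Data Sets

Suppose that $N\ge d$ and (3.1) fails. Then $N\le d^{1/(1-c^2)}$ and $L^{11}\le d$. Also $c^{2m}\log d\ge1$, so $m=O_c(\log\log d)$. Put
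$$k_\ell=\big\lceil N^{1-c^{2\ell}}L^{8/(1-c^2)}\big\rceil,\qquad0\le\ell\le m.$$
Then $k_m\le2d/L^3$ and $k_{\ell+1}\ge k_\ell^{c^2}N^{1-c^2}L^7$, so Lemma 3 applies to consecutive pairs.

Let $T$ be sufficiently large in terms of $d,N,r$. Draw the following independently:

- $a_1$ and $a_2$, uniform in the unit balls centered at $2e_1$ and $-2e_1$;
- $\lambda$, uniform in $[1/3,2/3]$;
- $\zeta_1,\dots,\zeta_{k_m}$, standard Gaussian in $\mathbb R^d$.

Let $U=(a_1-a_2)^\perp$, $g_j=\Pi_U\zeta_j$, $w=g_1/\|g_1\|$ and $E_\ell=\operatorname{span}(g_1,\dots,g_{k_\ell})$. Define
$$x_1=Ta_1,\qquad x_2=Ta_2,\qquad o=\lambda x_1+(1-\lambda)x_2,\qquad x_3=o-2w.$$

The data set $S_\ell$ begins with $(x_1,1),(x_2,1),(x_3,-1)$, and all its other examples are positive. They include $o+5rw\pm\sqrt Te$, for $e$ in an orthonormal basis of $U\cap E_\ell^\perp$. This uses at most $2d$ examples. We fill the remaining positions with points $o+tw$, where $t\in[5r,6r]$.

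The hyperplane $\langle x-o,w\rangle=-1$ has margin $1$. The two class hulls contain $o$ and $x_3$, which are at distance $2$. Thus every $S_\ell$ has $\gamma^*=1$.

The next lemma says that a finite description of $x_3$ is nearly independent of $w$, even given $x_1$ and $x_2$.

**Lemma 4.** *Let $F$ be a measurable function on $\mathbb R^d$ with at most $J$ values. The laws of $(a_1,a_2,\zeta_1,F(x_3))$ and $(a_1,a_2,\zeta_1,F(o))$ are within $J\delta_T$ in total variation. Here $\delta_T$ depends only on $d$ and $T$, and tends to $0$ as $T\to\infty$.*

*Proof.* Let $\chi$ be the indicator of one level set of $x\mapsto F(Tx)$. Put $p_\lambda=\lambda a_1+(1-\lambda)a_2$ and $\Delta(\lambda)=\chi(p_\lambda-2w/T)-\chi(p_\lambda)$. It suffices to bound $\mathbb E|\mathbb E_\lambda\Delta(\lambda)|$ uniformly in $\chi$. By Cauchy–Schwarz, its square is at most $\mathbb E[\Delta(\lambda)\Delta(\lambda')]$, where $\lambda'$ is an independent copy of $\lambda$.

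Condition on $\zeta_1\neq0$ and $\lambda\ne\lambda'$. Then $(p,p')=(p_\lambda,p_{\lambda'})$ is uniform on a bounded open subset of $\mathbb R^{2d}$. The vector $w$ is the normalized projection of $\zeta_1$ onto $(p-p')^\perp$. It is a smooth function of $(p,p')$ off a closed null set. For $\sigma,\sigma'\in\{0,1\}$, let
$$\Psi_{\sigma\sigma'}(p,p')=(p-2\sigma w/T,\ p'-2\sigma'w/T),$$
and let $\tau_{\sigma\sigma'}$ be the total variation distance between $\Psi_{\sigma\sigma'}(p,p')$ and $(p,p')$.

We claim that $\tau_{\sigma\sigma'}\to0$. Cover all but an arbitrarily small part of the open set by finitely many disjoint closed balls inside it that avoid the null set. On each ball, $\Psi_{\sigma\sigma'}$ tends to the identity in $C^1$. So it is eventually injective there, its Jacobian tends uniformly to $1$, and its image eventually contains any smaller concentric ball. The claim follows by change of variables.

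Finally,
$$\Delta(\lambda)\Delta(\lambda')=\sum_{\sigma,\sigma'}(-1)^{\sigma+\sigma'}(\chi\otimes\chi)(\Psi_{\sigma\sigma'}(p,p')).$$
The signs sum to zero, so the conditional expectation is at most $\sum\tau_{\sigma\sigma'}$. This bound does not involve $\chi$. Dominated convergence completes the proof. ∎

### B.4 Proof of Theorem 1

Fix a local rule and a seed $\omega$. For $i=1,2,3$, let
$$h_i(v)=\max\{0,\ \langle v,-y_iz\rangle:z\in Z_i(x_i,y_i,\omega)\}.$$
These functions are $r$-Lipschitz. By locality, they are the same for all $S_\ell$.

For $f(x)=\langle v,x\rangle+b$, write $s_i=y_if(x_i)$. Then $f$ classifies $x_i$ and its perturbations correctly exactly when $s_i\ge h_i(v)$. The weights $(\lambda_1,\lambda_2,\lambda_3)=(\frac\lambda2,\frac{1-\lambda}2,\frac12)$ are at least $1/6$, sum to $1$, and satisfy
$$\sum_i\lambda_is_i=\langle v,w\rangle. \tag{B.2}$$

**Lemma 5.** *For every rule and seed, the following holds with probability at least $1-d^{-2/3}$ over the construction. Whenever $\ell<m$ and $S_\ell^{\rm aug}$ is linearly separable, there is a unit $v\in E_{\ell+1}$ with*
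$$\langle v,w\rangle\ge1-\epsilon,\qquad\sum_i\lambda_ih_i(v)\le c-2\epsilon. \tag{B.3}$$

*Proof.* Let $F(x)$ be the list $Z_3(x,-1,\omega)$, rounded to a fixed finite $\epsilon$-net of the ball of radius $r$. The number $J$ of possible values depends only on $d,N,r$. Define $\tilde h_3$ from $F(x_3)$, so that $|\tilde h_3-h_3|\le\epsilon$ on unit vectors. Put $\tilde h_1=h_1$ and $\tilde h_2=h_2$.

For $t\in(\epsilon\mathbb Z\cap(0,7])^3$, let $h^t=\max_i\tilde h_i/t_i$, restricted to $U$. Let $\mathcal E$ be the event that the implication in Lemma 3 holds for every $h^t$ and every pair $(E_\ell,E_{\ell+1})$. This event is determined by $a_1$, $a_2$, the $\zeta_j$ and $F(x_3)$.

Suppose $F(x_3)$ were replaced by $F(o)$. Given $a_1,a_2,\lambda$, every $h^t$ would then be fixed, and the $g_j$ would be independent standard Gaussians in $U$. Lemmas 3 and 4 therefore give
$$\mathbb P(\mathcal E^c)\le m(7L)^3/d+J\delta_T\le d^{-2/3},$$
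where we used $L^3\le d^{3/11}$ and took $T$ large.

Assume $\mathcal E$, and let $f$ separate $S_\ell^{\rm aug}$ with unit normal $u$. By (B.2), $0\le s_i\le6$ and $f(o)\le2$. Since $\|x_1-x_2\|\ge2T$, the component of $u$ orthogonal to $U$ has length at most $3/T$. The examples $o+5rw\pm\sqrt Te$ give $|\langle u,e\rangle|\le(2+5r)/\sqrt T$.

For large $T$, some unit $u_0\in E_\ell$ is thus within $\epsilon/r$ of $u$. By (B.2), $\sum_i\lambda_ih_i(u_0)\le1+\epsilon$.

Let $t_i$ be the least positive multiple of $\epsilon$ with $t_i\ge\tilde h_i(u_0)$. Then $\sum_i\lambda_it_i\le1+3\epsilon$, so each $t_i\le7$, and $h^t(u_0)\le1$. By $\mathcal E$, some unit $v\in E_{\ell+1}$ has $\langle v,w\rangle\ge1-\epsilon$ and
$$\sum_i\lambda_ih_i(v)\le(c-6\epsilon)(1+3\epsilon)+\epsilon\le c-2\epsilon.\qquad∎$$

**Lemma 6.** *If a unit $v\in E_j$ satisfies (B.3), then $\alpha(S_j,S_j')<c$.*

*Proof.* We have $\sum_i\lambda_i(h_i(v)+\epsilon)\le\langle v,w\rangle$. So we can choose numbers $s_i\ge h_i(v)+\epsilon$ that satisfy (B.2), with equality at an index minimizing $h_i(v)$. Then $\min_is_i\le c-\epsilon$ and $0<s_i\le6$. Put
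$$v'=v+(s_1-s_2)\frac{x_1-x_2}{\|x_1-x_2\|^2},\qquad f(x)=\langle v',x-x_1\rangle+s_1.$$
Then $y_if(x_i)=s_i$ for $i=1,2$, and (B.2) gives the same for $i=3$. Since $\|v'-v\|\le3/T\le\epsilon/r$, we have $s_i\ge h_i(v')$.

The vector $v'$ is orthogonal to $U\cap E_j^\perp$. So every other example $x$ has
$$f(x)\ge f(o)+5r(1-\epsilon)>r\|v'\|,$$
and its perturbations are classified correctly. Thus $f$ separates $S_j^{\rm aug}$. As $\|v'\|\ge1$, its margin is at most $c-\epsilon$. ∎

*Proof of Theorem 1.* Suppose a menu enforces $c$ while (3.1) fails. Say that a rule *succeeds* on $S$ if $\alpha(S,S')\ge c$.

On the event of Lemma 5, success on $S_\ell$ excludes success on every later $S_j$, by Lemma 6 and $E_{\ell+1}\subseteq E_j$. So each rule, run with one seed on all of $S_0,\dots,S_m$, succeeds twice with probability at most $d^{-2/3}$ over the seed and the construction.

On the other hand, for every outcome of the construction, some rule succeeds with probability at least $2/3$ on each of two of the $m+1$ sets. It succeeds on both with probability at least $1/3$. Summing over the rules and averaging gives $md^{-2/3}\ge1/3$. This contradicts $m=O_c(\log\log d)$. ∎

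## C Proof of Theorem 2

Define $b\in(c,1)$ by $a=1/(1-b^{2m})$. Fix $\eta>0$ with $(1+\eta)b<1$ and $(1-\eta)b\ge c(1+\eta)^4$. In this appendix, set
$$k_\ell=N^{1-b^{2\ell}},\qquad t_\ell=b^\ell\sqrt{2\log N},\qquad r_\ell=\frac{\sqrt d}{(1+\eta)^3t_\ell}.$$
Note that $k_m\ge d$. "With high probability" means with probability $1-o(1)$, uniformly in $S$.

*Choosing the rule.* Let
$$\mu(v)=\tfrac12\Big(\min_{y_i=1}\langle v,x_i\rangle-\max_{y_i=-1}\langle v,x_i\rangle\Big).$$
This function is superadditive and positively homogeneous. The unit max-margin normal $w$ has $\mu(w)=1$.

Let $\mathcal C=\{v:\mu(v)\ge0\}$ and $W(g)=\max\{\langle g,v\rangle:v\in\mathcal C,\ \|v\|\le1\}$. Put $\kappa=(\mathbb EW)^2\le d$. By (F5), $W(g)=\sqrt\kappa+O(1)$ in probability. Choose the least $\ell\ge0$ with $\kappa\le k_{\ell+1}$, and use radius $r_\ell$.

Let $h(v)=r_\ell\max_j|\langle\theta_j,v\rangle|$. If $h(v)\le\mu(v)$ for some $v\ne0$, then $S^{\rm aug}$ is separable. Conversely, a separator with unit normal $v$ has $v\in\mathcal C$ and margin at least $h(v)$.

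Realize the $\theta_j$ as the normalized rows of a standard Gaussian $N\times d$ matrix $G$. With high probability, all rows have length within a factor $1+\eta$ of $\sqrt d$. Then
$$\frac{\|Gv\|_\infty}{(1+\eta)^4t_\ell}\le h(v)\le\frac{\|Gv\|_\infty}{(1+\eta)^2t_\ell}. \tag{C.1}$$

For $\xi\in\mathbb R^N$, let $R(t)=\operatorname{dist}(\xi,[-t,t]^N)$. For fixed $x\in(0,1)$, with high probability,
$$R\big(x\sqrt{2\log N}\big)^2=N^{1-x^2+o(1)}. \tag{C.2}$$
The upper bound follows from $\mathbb ER(t)^2\le2Ne^{-t^2/2}$ and Markov's inequality. For the lower bound, $R(t)^2$ is at least the number of coordinates with $|\xi_j|>t+1$. By (F1), this count is binomial with mean $N^{1-x^2-o(1)}$.

*Margin.* Let $t=(1-\eta)t_{\ell+1}$. If some unit $v\in\mathcal C$ has $\|Gv\|_\infty<t$, then
$$\min_{v\in\mathcal C,\|v\|=1}\ \max_{\|u\|=1}\,[\langle u,Gv\rangle-t\|u\|_1]<0.$$
By (F6) and (F7), this has probability at most $2\,\mathbb P(R(t)\le W(g))$. By (C.2), $R(t)\ge N^{\Omega(1)}\sqrt{k_{\ell+1}}$ with high probability, while $\kappa\le k_{\ell+1}$. So the probability is $o(1)$. By (C.1), with high probability every unit $v\in\mathcal C$ has
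$$h(v)\ge(1-\eta)b/(1+\eta)^4\ge c.$$

*Separability.* If $\ell=0$, a union bound gives $\|Gw\|_\infty<(1+\eta)^2t_0$ with high probability. Then $h(w)<1=\mu(w)$.

If $\ell\ge1$, then $\kappa>k_\ell$. Let $t=(1+\eta)^2t_\ell$ and $A=\{w+\eta v:v\in\mathcal C,\ \|v\|\le1\}$. Superadditivity gives $\mu\ge1$ on $A$. By (C.1), it suffices to show that $GA$ meets $[-t,t]^N$. If it does not, strict separation gives
$$\min_{\|u\|=1}\max_{v\in A}\,[\langle u,Gv\rangle+t\|u\|_1]<0.$$

The comparison problem in (F6) has objective $\langle g,v\rangle+\|v\|\langle\xi,u\rangle+t\|u\|_1$. Take the $v\in A$ that maximizes $\langle g,v\rangle$. Using $\|v\|\le1+\eta$ and (F7), the value of that problem is at least
$$\langle g,w\rangle+\eta W(g)-(1+\eta)R\big((1+\eta)t_\ell\big).$$
With high probability, the first two terms sum to at least $\eta\sqrt{k_\ell}/2$, and the last is $o(\sqrt{k_\ell})$ by (C.2). The value is therefore positive with high probability, and (F6) completes the proof. ∎

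## D Proof of Theorem 3

*Upper bound.* Use the single rule of Theorem 2 with $m=1$ and any $a>1/(1-c^2)$. With high probability $h(w)<1$, so the two augmented hulls are disjoint and a respectful classifier exists.

Since $k_1\ge d$, the margin step of Appendix C also applies with $\mathcal C=\mathbb R^d$. It gives $h(v)\ge c$ for all unit $v$. Thus $\operatorname{conv}\{\pm r_0\theta_j\}$ contains the ball of radius $c$, and every respectful classifier has margin at least $c$.

*Lower bound.* Suppose $N\ge d$ and $N^{1-c^2}<d/L^{11/(1-c^2)}$. Use the construction of Appendix B.3 with only the levels $0$ and $1$. We show that, on the event of Lemma 5, $\alpha_\infty(S_0,S_0')<c$.

If a respectful classifier exists, the augmented hulls are disjoint, so $S_0^{\rm aug}$ is linearly separable. Lemma 5 then gives a unit $v\in U$ and an index $i\le3$ with $h_i(v)\le c-2\epsilon$. Let $f$ equal $y_i$ on the augmented hull of class $y_i$, and $-y_i$ elsewhere. This classifier is respectful.

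If $i=3$, that hull lies in $\{x:\langle v,x-x_3\rangle\le h_3(v)\}$, because $x_3$ is the only negative example. So $f$ has margin below $c$.

If $i=1$, put $v'=v+T^{-1/4}(x_2-x_1)/\|x_2-x_1\|$. For large $T$, every other positive example $x$ satisfies
$$\langle v',x-x_1\rangle\ge\tfrac23T^{3/4}-\sqrt T-6r\ge r\|v'\|.$$
The positive hull therefore lies in $\{x:\langle v',x-x_1\rangle\ge-h_1(v')\}$. Since $\|v'\|\ge1$, the margin of $f$ is at most $h_1(v)+rT^{-1/4}<c$. The case $i=2$ is symmetric.

Each rule thus succeeds on the random set $S_0$ with probability at most $d^{-2/3}$. A menu that enforces $c$ must have $md^{-2/3}\ge2/3$, which fails for $m\le\sqrt d$ and large $d$. Hence $N\ge d^{1/(1-c^2)-o(1)}$. ∎
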